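# ON THE REGULARITY OF THE PROXIMAL LINEAR MAP IN DC COMPOSITE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one step of the proximal linear method for DC composite minimization as a function of the current point, for an arbitrary convex Lipschitz outer function. If the inner map has a locally Lipschitz Hessian, the step is differentiable almost everywhere, for every finite convex subtracted term and every choice of its subgradients. If that term also has a locally Lipschitz gradient, the step belongs to $W^{1,2}_{loc}$. For such inner maps, with no subtracted term and no restriction on the step size, we characterize the maps that occur as steps near a non-fixed point. On the real line they are exactly the $W^{1,2}$ functions. Under any weaker concave modulus of continuity for the Hessian, the step can be nowhere differentiable on an interval.

**Keywords.** Composite envelope; DC composite functions; Monotone operator; Proximal linear map; Sobolev regularity.

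**2020 Mathematics Subject Classification.** 49J52, 49J53, 90C26, 90C31.

## 1. Introduction and Preliminaries

Consider the DC composite problem

$$\min_{x\in\mathbb R^d}\ g(c(x))+r(x)-h(x). \tag{1.1}$$

Here $g:\mathbb R^m\to\mathbb R$ is convex and $L$-Lipschitz, $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, $h:\mathbb R^d\to\mathbb R$ is convex, and $c:\mathbb R^d\to\mathbb R^m$ is of class $C^1$. Fix $\lambda>0$ and a selection $w(x)\in\partial h(x)$, and put

$$f_\lambda(x,u):=g\big(c(x)+\nabla c(x)(u-x)\big)+r(u)+\frac1{2\lambda}\|u-x\|^2 .$$

The proximal linear (P-L) method iterates the map

$$T_\lambda(x):=\arg\min_{u}\big(f_\lambda(x,u)-\langle w(x),u\rangle\big). \tag{1.2}$$

For $h=0$ this is the method studied in [2, 3]. Moudafi [1] proposed the DC version, with $r=0$, for a $\beta$-Lipschitz Jacobian $\nabla c$ and steps satisfying $\lambda L\beta<1$. He also gave a companion method for problems with the composition in the concave term. See [4] for recent related work.

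At the end of [1], Moudafi singles out the composite envelope, its minimizer and the residual,

$$\varphi_\lambda(x):=\min_u f_\lambda(x,u),\qquad S_\lambda(x):=\arg\min_u f_\lambda(x,u),\qquad R_\lambda(x):=\frac{x-S_\lambda(x)}{\lambda}, \tag{1.3}$$

and suggests building Newton-type methods on them. This raises a prior question. *Do these maps have a Jacobian, and which maps can occur as $S_\lambda$?*

For affine $c$ the answer is Moreau's theorem [5]: proximal maps are the nonexpansive gradients of convex functions. A nonconvex version is given in [6]. If $m=1$, $g$ is the identity and $c\in C^2$, then $S_\lambda$ is locally Lipschitz and $\varphi_\lambda$ is the continuously differentiable envelope of [7, 8]. In both cases Rademacher's theorem provides a Jacobian almost everywhere.

In general, the usual perturbation argument [9, Section 4.4] gives only Hölder continuity of order $1/2$. Robinson [10] showed that solutions of strongly convex quadratic programs with a varying constraint matrix need not be Lipschitz. Differentiability is known under additional structure, such as finitely many constraints with a constant rank condition [11], or an active manifold at a critical point [12]. It holds almost everywhere for semialgebraic data, the setting in which Pauwels [13] used $\varphi_\lambda$ to analyze convergence. We know of no differentiability result for general $g$, and of no analogue of Moreau's theorem.

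We prove the following.

- If $\nabla^2c$ is locally Lipschitz, then $T_\lambda$ is differentiable almost everywhere and $S_\lambda\in W^{1,2}_{loc}$ (Theorem 2.2).
- For this class of inner maps, and with no bound imposed on $\lambda L\beta$, the maps $S_\lambda$ are characterized near a non-fixed point by one inequality (Theorem 3.1). For $d=1$ they are exactly the $W^{1,2}$ functions, even if $\lambda L\beta<1$ is required (Corollary 3.1).
- Let $r=0$, and let $c$ be in this class, with Jacobian of constant rank on a connected open set. Then $S_\lambda$ is locally Lipschitz there for every $g$ if and only if the image of that set is flat. The same criterion decides whether $\varphi_\lambda$ is differentiable there for every $g$ (Theorem 3.2).
- No weaker concave modulus of continuity of $\nabla^2c$ ensures differentiability almost everywhere (Theorem 4.1). In particular, the assumptions of [1] do not.

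A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We write $c\in C^{2,\omega}$ if $c\in C^2$ and, on each ball, $\|\nabla^2c(x)-\nabla^2c(x')\|\le C\omega(\|x-x'\|)$ for some $C$. For $\omega(t)=t$ we write $C^{2,1}$. By concavity, $t\le C\omega(t)$ on bounded intervals. The letter $\beta$ always denotes a global Lipschitz constant of $\nabla c$.

We use three classical facts.

**(F1)** (Mignot [14]; see also [15].) A maximal monotone operator on $\mathbb R^d$ is differentiable at almost every point of its domain. Hence, if $V:E\to\mathbb R^d$ is monotone on $E\subset\mathbb R^d$, then for almost every $x\in E$ we have $\|V(z)-V(x)\|=O(\|z-x\|)$ as $z\to x$ in $E$.

**(F2)** (Stepanov; see [16, 3.1.9].) A map $T$ on an open set is differentiable at almost every point $x$ at which $\|T(x')-T(x)\|=O(\|x'-x\|)$.

**(F3)** (Hardy–Littlewood; see [17].) The uncentered maximal operator $\mathcal M$ is bounded on $L^2(\mathbb R)$.

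The next notion is a quadratic analogue of the control functions of Veselý and Zajíček [18].

**Definition 1.1.** A finite convex function $\psi$ on a convex set $U$ *controls* a map $T$ on $U$ if for each $t\in U$ there is $p(t)\in\partial\psi(t)$ such that

$$\|T(x)-T(t)\|^2\le\psi(x)-\psi(t)-\langle p(t),x-t\rangle\qquad\forall x\in U .$$

## 2. Regularity of the P-L Map (1.2)

In this section $g,r,h$ are as in (1.1), $c\in C^{2,\omega}$, and $\lambda>0$ is arbitrary. We denote by $\varphi_\lambda(x,w)$ and $S_\lambda(x,w)$ the minimum value and the minimizer of $f_\lambda(x,\cdot)-\langle w,\cdot\rangle$.

We first show that the minimizer can move quickly only where the envelope is strongly curved.

**Theorem 2.1.** *For every ball $B$ there are a constant $C$ and a bounded map $v:B\times B\to\mathbb R^d$ with the following property. Let $x,x',w,w'\in B$, and put $s=S_\lambda(x,w)$, $s'=S_\lambda(x',w')$ and $\tau=\|x'-x\|$. Then*

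$$\varphi_\lambda(x',w')\ge\varphi_\lambda(x,w)+\langle v(x,w),x'-x\rangle-\langle s',w'-w\rangle+\frac1{4\lambda}\|s'-s\|^2-C\tau\omega(\tau), \tag{2.1}$$

$$\frac1{4\lambda}\|s'-s\|^2\le\langle v(x',w')-v(x,w),x'-x\rangle+2C\tau\omega(\tau)+\lambda\|w'-w\|^2. \tag{2.2}$$

*Proof.* Since $r$ has an affine minorant, the objective $f_\lambda(x,u)-\langle w,u\rangle$ is at least $\frac1{2\lambda}\|u\|^2-C_0(1+\|u\|)$ for $x,w\in B$. It is uniformly bounded above at any fixed point of $\operatorname{dom}r$. Hence $S_\lambda$ is bounded on $B\times B$.

Let $z=c(x)+\nabla c(x)(s-x)$. As $g$ is finite, the sum and chain rules give $y\in\partial g(z)$, with $\|y\|\le L$, such that

$$w\in\nabla c(x)^*y+\partial r(s)+\lambda^{-1}(s-x). \tag{2.3}$$

Define

$$F(\xi):=g(z)+\langle y,c(\xi)-z\rangle,\qquad K(\xi,u):=F(\xi)+\langle\nabla F(\xi),u-\xi\rangle+\frac1{2\lambda}\|u-\xi\|^2 .$$

Then $f_\lambda(\xi,u)\ge K(\xi,u)+r(u)$, with equality at $(x,s)$. By (2.3), $s$ minimizes the $\lambda^{-1}$-strongly convex function $K(x,\cdot)+r-\langle w,\cdot\rangle$. Therefore

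$$\begin{aligned}\varphi_\lambda(x',w')&\ge K(x',s')+r(s')-\langle w',s'\rangle\\&\ge\varphi_\lambda(x,w)+\frac1{2\lambda}\|s'-s\|^2+K(x',s')-K(x,s')-\langle s',w'-w\rangle .\end{aligned} \tag{2.4}$$

We have $\nabla_\xi K(\xi,u)=(I-\lambda\nabla^2F(\xi))(\xi-u)/\lambda$. Set

$$v(x,w):=\nabla_\xi K(x,s)=\big(I-\lambda\nabla^2\langle y,c\rangle(x)\big)\frac{x-s}{\lambda}. \tag{2.5}$$

This vector is bounded on $B\times B$. For $\xi\in[x,x']$,

$$\|\nabla_\xi K(\xi,s')-v(x,w)\|\le C_1\big(\omega(\tau)+\|s'-s\|\big).$$

Integrating along the segment and using Young's inequality, we get

$$K(x',s')-K(x,s')\ge\langle v(x,w),x'-x\rangle-C_1\tau\omega(\tau)-\lambda C_1^2\tau^2-\frac1{4\lambda}\|s'-s\|^2 .$$

Together with (2.4), this proves (2.1).

For (2.2), add (2.1) to the same inequality with the two pairs exchanged, and use $\langle s'-s,w'-w\rangle\le\frac1{4\lambda}\|s'-s\|^2+\lambda\|w'-w\|^2$. □

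**Corollary 2.1.** *If $c\in C^{2,1}$, then on every ball the function $4\lambda(\varphi_\lambda+C\|\cdot\|^2)$ is convex and controls $S_\lambda$, for some $C$.*

*Proof.* Take $w=w'=0$ in (2.1). This gives the inequality of Definition 1.1 with $p(x)=4\lambda(v(x,0)+2Cx)$. In particular the function has an affine support at every point, so it is convex. □

**Theorem 2.2.** *The map $T_\lambda$ has the following properties.*

*(i) If $h$ has a locally Lipschitz gradient, then $T_\lambda$ is continuous and, for every ball $B$,*

$$\int_B\|T_\lambda(x+e)-T_\lambda(x)\|^2dx\le C\|e\|\,\omega(\|e\|)\qquad\text{for }\|e\|\le1. \tag{2.6}$$

*If in addition $c\in C^{2,1}$, then $T_\lambda\in W^{1,2}_{loc}$.*

*(ii) If $c\in C^{2,1}$, then $T_\lambda$ is differentiable almost everywhere, for every finite convex $h$ and every selection $w$.*

*The case $h=0$ gives these conclusions for $S_\lambda$ and $R_\lambda$.*

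*Proof.* Apply Theorem 2.1 on a sufficiently large ball, and write $v(x)$ for $v(x,w(x))$.

(i) Since $w$ is locally Lipschitz, (2.2) gives

$$\frac1{4\lambda}\|T_\lambda(x+e)-T_\lambda(x)\|^2\le\langle v(x+e)-v(x),e\rangle+C\|e\|\omega(\|e\|). \tag{2.7}$$

As $v$ is bounded, $T_\lambda$ is continuous.

Fix $e\ne0$. The translates by $ke$, $k\in\mathbb Z$, of the slab $\Sigma=\{x:0\le\langle x,e\rangle<\|e\|^2\}$ partition $\mathbb R^d$. For $x\in\Sigma$, the integers $k$ with $x+ke\in B$ are consecutive, and there are $O(1/\|e\|)$ of them. Summing (2.7) over these points, the terms in $v$ telescope, so

$$\sum_{k:\,x+ke\in B}\|T_\lambda(x+(k+1)e)-T_\lambda(x+ke)\|^2\le C\big(\|e\|+\omega(\|e\|)\big).$$

The sum is empty outside a subset of $\Sigma$ of measure $O(\|e\|)$. Integration over $\Sigma$ yields (2.6). For $\omega(t)=t$, this is the difference quotient criterion for $W^{1,2}_{loc}$.

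(ii) Let $B$ be an open ball, and set

$$E_n:=\{x\in B:\ \|w(x')-w(x)\|\le n\|x'-x\|\ \ \forall x'\in B\}.$$

These sets are closed in $B$. Since $w$ is monotone and bounded on $B$, they cover almost all of $B$ by (F1).

Fix $n$ and put $V(x)=v(x)+(2C+\lambda n^2)x$, with $C$ from (2.2). Then

$$\frac1{4\lambda}\|T_\lambda(x')-T_\lambda(z)\|^2\le\langle V(x')-V(z),x'-z\rangle\qquad\forall z\in E_n,\ x'\in B. \tag{2.8}$$

In particular, $V$ is monotone on $E_n$. Thus almost every $x\in E_n$ is a density point of $E_n$ at which $\|V(z)-V(x)\|\le C_x\|z-x\|$ for all nearby $z\in E_n$. We extend this estimate to points outside $E_n$.

Let $x'\ne x$ be close to such a point $x$, and let $\tau=\|x'-x\|$. Choose a unit vector $e$ with $V(x')-V(x)=\|V(x')-V(x)\|e$. By density, for small $\tau$ there is $z\in E_n$ within distance $\tau$ of $x'+2\tau e$. Then

$$\langle e,z-x'\rangle\ge\tau,\qquad\|z-x'\|\le3\tau,\qquad\|z-x\|\le4\tau .$$

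By (2.8), $\langle V(z)-V(x'),z-x'\rangle\ge0$. Hence

$$\tau\|V(x')-V(x)\|\le\langle V(x')-V(x),z-x'\rangle\le\langle V(z)-V(x),z-x'\rangle\le12C_x\tau^2 .$$

Now (2.8), applied to $x$ and $x'$, gives $\|T_\lambda(x')-T_\lambda(x)\|^2\le48\lambda C_x\tau^2$. The conclusion follows from (F2). □

**Remark 2.1.** The companion method of [1] minimizes $r-g\circ c$ by iterating

$$x\mapsto\operatorname{prox}_{\lambda r}(x+\lambda w(x)),\qquad w(x)\in\nabla c(x)^*\partial g(c(x)).$$

If $\nabla c$ is $\beta$-Lipschitz, then $w+L\beta I$ is monotone. By (F1) and (F2), this map is differentiable almost everywhere. Theorems 2.2 and 4.1 therefore show that, for this property, moving the composition from the concave term to the convex term costs exactly one derivative of $c$.

## 3. Characterization of the P-L Maps (1.3)

From now on $h=0$, and all the problems that we construct have $r=0$. Given a map $R:U\to\mathbb R^d$ on a set $U\subset\mathbb R^d$ and a differentiable function $F$, write

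$$\Lambda F(x):=F(x)-\lambda\langle\nabla F(x),R(x)\rangle+\frac\lambda2\|R(x)\|^2 .$$

The following lemma produces an outer function with prescribed residual and envelope.

**Lemma 3.1.** *Let $\Phi:U\to\mathbb R$, and let $F_t=\langle y_t,c\rangle+b_t$ for $t\in U$, with $\|y_t\|\le L$ and $(b_t)$ bounded. Suppose that, for every $t\in U$,*

$$\nabla F_t(t)=R(t),\qquad\Lambda F_t(t)=\Phi(t),\qquad\Lambda F_t\le\Phi\ \text{ on }U .$$

*Then $g(z):=\sup_t(\langle y_t,z\rangle+b_t)$ is convex and $L$-Lipschitz, and $R_\lambda=R$ and $\varphi_\lambda=\Phi$ on $U$.*

*Proof.* The properties of $g$ are clear. For $x\in U$, we have $f_\lambda(x,x-\lambda R(x))=\sup_t\Lambda F_t(x)=\Phi(x)$. Keeping only the index $t=x$, we get, for every $u$,

$$f_\lambda(x,u)\ge F_x(x)+\langle R(x),u-x\rangle+\frac1{2\lambda}\|u-x\|^2\ge F_x(x)-\frac\lambda2\|R(x)\|^2=\Phi(x).\qquad\square$$

We shall often apply the lemma to the quadratics

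$$Q_t(x):=\Phi(t)+\frac\lambda2\|R(t)\|^2+\langle R(t),x-t\rangle+\frac12\langle H_t(x-t),x-t\rangle,$$

where $H_t$ is symmetric. They satisfy the first two conditions. With $\Delta x=x-t$ and $\Delta R=R(x)-R(t)$, expansion gives

$$\begin{aligned}\Lambda Q_t(x)={}&\Phi(t)+\langle(I-\lambda H_t)R(t),\Delta x\rangle\\&+\frac\lambda2\|\Delta R\|^2-\lambda\langle H_t\Delta x,\Delta R\rangle+\frac12\langle H_t\Delta x,\Delta x\rangle .\end{aligned} \tag{3.1}$$

**Theorem 3.1.** *Let $\lambda>0$, and let $T$ be an $\mathbb R^d$-valued map defined near $x_0\in\mathbb R^d$, with $T(x_0)\ne x_0$. The following are equivalent.*

*(i) $T=S_\lambda$ near $x_0$, for some $g,r$ as in (1.1) and some $c\in C^{2,1}$.*

*(ii) Some convex function $\psi$ controls $T$ on an open ball about $x_0$.*

*(iii) $T=S_\lambda$ near $x_0$, with $r=0$, a convex Lipschitz $g$ and a quadratic map $c:\mathbb R^d\to\mathbb R^{2d}$.*

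*Given $\psi$ as in (ii) and $\varepsilon>0$, one can arrange in (iii) that $\varphi_\lambda-\psi/\lambda$ is a quadratic polynomial near $x_0$, and that*

$$\lambda L\beta\le\frac{4\operatorname{diam}\partial\psi(x_0)}{\|T(x_0)-x_0\|}+\varepsilon. \tag{3.2}$$

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Corollary 2.1.

Assume (ii), and translate so that $x_0=0$. On a smaller ball, the subgradients $p(t)$ of Definition 1.1 are bounded and $T$ is continuous. Put $R(x)=(x-T(x))/\lambda$ and $e=R(0)/\|R(0)\|$.

For $a\in\mathbb R^d$, let $H(a)=ae^*+ea^*$. At $t=0$, the linear map $a\mapsto H(a)R(t)$ equals $\|R(0)\|(I+ee^*)$. Hence, for $\|t\|\le\delta_0$ with $\delta_0$ small, it has an inverse of norm at most $2/\|R(0)\|$.

For a constant $A>0$ to be chosen, define

$$\Phi(x):=\frac{\psi(x)-\langle p(0),x\rangle}{\lambda}+\langle R(0),x\rangle+A\|x\|^2,\qquad v(t):=\frac{p(t)-p(0)}\lambda+R(0)+2At .$$

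With $\Delta T=T(x)-T(t)$, Definition 1.1 gives

$$\Phi(x)\ge\Phi(t)+\langle v(t),\Delta x\rangle+\lambda^{-1}\|\Delta T\|^2+A\|\Delta x\|^2. \tag{3.3}$$

Let $a_t$ solve $\lambda H(a_t)R(t)=R(t)-v(t)$, and put $H_t=H(a_t)$. Then $(I-\lambda H_t)R(t)=v(t)$.

Let $U$ be the ball about $0$ of radius $\delta\le\min(\delta_0,1/A)$. On $U$, the vectors $a_t$ are bounded independently of $A$. Since $\lambda\Delta R=\Delta x-\Delta T$, the second line of (3.1) is at most

$$\frac1{2\lambda}\|\Delta T\|^2+C\|\Delta x\|\big(\|\Delta x\|+\|\Delta T\|\big)\le\frac1\lambda\|\Delta T\|^2+C_1\|\Delta x\|^2,$$

with $C_1$ independent of $A$. Take $A=C_1$. Then (3.3) shows that $\Lambda Q_t\le\Phi$ on $U$.

For $N>0$, let $c(x)=(Nx,\langle e,x\rangle x)$, for which $\beta=2$ is admissible. We have $Q_t=\langle y_t,c\rangle+b_t$, with $(b_t)$ bounded and

$$y_t=\big((R(t)-H_tt)/N,\ a_t\big).$$

Lemma 3.1 gives (iii) and $\varphi_\lambda=\Phi$ on $U$.

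Finally, outer semicontinuity of $\partial\psi$ yields

$$\limsup_{t\to0}\lambda\|a_t\|\le\frac{2\operatorname{diam}\partial\psi(0)}{\lambda\|R(0)\|}.$$

Thus (3.2) holds for small $\delta$ and large $N$. □

**Remark 3.1.** Every convex $\psi$ controls a constant map. Taking that constant far from $x_0$ in (3.2), we see that every finite convex function is locally a composite envelope up to a quadratic polynomial, with $\lambda L\beta<1$. Unlike the envelope of [7], $\varphi_\lambda$ can therefore have any local singularity of a convex function.

On the line, control functions can be written explicitly. The use of a maximal function here is the familiar one from pointwise inequalities for Sobolev functions [19].

**Lemma 3.2.** *Let $T$ be absolutely continuous on an interval $I$, with $T'\in L^2(I)$, and extend $T'$ by zero. Then any $\psi$ with $\psi''=2(\mathcal MT')^2$ is a $C^1$ convex function that controls $T$, and $\int\psi''\le C\int|T'|^2$ with an absolute constant $C$.*

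*Proof.* The integral bound is (F3). For $s$ between $t$ and $x$, we have $\mathcal MT'(s)\ge|T(x)-T(t)|/|x-t|$. Hence

$$\psi(x)-\psi(t)-\psi'(t)(x-t)=\int_t^x(x-s)\psi''(s)\,ds\ge|T(x)-T(t)|^2.\qquad\square$$

**Corollary 3.1.** *Let $d=1$ and $T(x_0)\ne x_0$. Then $T=S_\lambda$ near $x_0$, for some data with $c\in C^{2,1}$, if and only if $T$ is absolutely continuous near $x_0$ with square integrable derivative. In that case one can take $r=0$, $c:\mathbb R\to\mathbb R^2$ quadratic, and $\lambda L\beta$ arbitrarily small.*

*Proof.* Necessity is Theorem 2.2(i). Sufficiency follows from Lemma 3.2 and Theorem 3.1, since $\partial\psi(x_0)$ is a singleton. □

Near $0$, the function

$$\ell(t):=\sqrt{|t|}\,/\log(1/|t|),\qquad\ell(0):=0,$$

belongs to $W^{1,2}$. It belongs to no $W^{1,p}$ with $p>2$, and is not Hölder at $0$ of any order above $1/2$. Taking $T=1+\ell$ shows that the Sobolev exponent in Theorem 2.2 is optimal. The same holds in every dimension, by letting the data depend on one coordinate.

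This loss of regularity is not specific to the quadratic map used above.

**Theorem 3.2.** *Let $r=0$, $\lambda>0$ and $c\in C^{2,1}$. Suppose that $\nabla c$ has constant rank $k$ on a connected open set $\Omega$.*

*(i) If $c(\Omega)$ lies in an affine subspace of dimension $k$, then for every convex Lipschitz $g$ the envelope is differentiable on $\Omega$, and $S_\lambda$ and $\nabla\varphi_\lambda$ are locally Lipschitz there.*

*(ii) Otherwise, there is $x_0\in\Omega$ with the following property. For every $L>0$ there is a convex $L$-Lipschitz $g$ such that $\varphi_\lambda$ is not differentiable at $x_0$, and $S_\lambda$ is not Hölder at $x_0$ of any order above $1/2$.*

*Proof.* (i) The case $k=0$ is trivial. For $x\in\Omega$, the linearization of $c$ at $x$ takes its values in the given subspace. Restricting $g$ to that subspace and projecting $c$ onto it, we may assume that $\nabla c$ is surjective on $\Omega$.

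Then (2.3) gives $y=(\nabla c\nabla c^*)^{-1}\nabla c\,R_\lambda$. By (2.5), the map $v=v(\cdot,0)$ satisfies, locally on $\Omega$,

$$\|v(x')-v(x)\|\le C\big(\|x'-x\|+\|S_\lambda(x')-S_\lambda(x)\|\big).$$

Inserting this in (2.2) shows that $S_\lambda$, and hence $v$, is locally Lipschitz. Using (2.1) in both directions then gives $\nabla\varphi_\lambda=v$.

(ii) Let $P(x)$ be the orthogonal projector onto $\ker\nabla c(x)^*$. It is of class $C^1$ on $\Omega$, because the rank is constant. For $x_0\in\Omega$ and $q\in\ker\nabla c(x_0)^*$, put $H=\nabla^2\langle q,c\rangle(x_0)$. Differentiating $\nabla c(x)^*P(x)q=0$ at $x_0$ in a direction $a$ gives

$$Ha=-\nabla c(x_0)^*(\partial_aP)q. \tag{3.4}$$

Suppose that $H=0$ for all such $x_0$ and $q$. Then (3.4) gives $(\partial_aP)P=P(\partial_aP)P$, and the right side vanishes because $P^2=P$. By symmetry $P\,\partial_aP=0$ as well, so $\partial_aP=0$. Hence $P$ and $Pc$ are constant on $\Omega$, which is case (i).

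We may therefore fix $x_0$ and $q$ with $H\neq0$. Let $e$ be a unit eigenvector of $H$ with nonzero eigenvalue. By (3.4), $e=\nabla c(x_0)^*\bar y$ for some $\bar y$. For $\varepsilon>0$ and small $t$, put

$$x_t=x_0+te,\qquad y(t,\theta)=(\varepsilon+\ell(t))\bar y+\theta P(x_t)q,\qquad R(x_t)=(\varepsilon+\ell(t))\nabla c(x_t)^*\bar y .$$

Then $\nabla c(x_t)^*y(t,\theta)=R(x_t)$ for every $\theta\in\mathbb R$.

Let $G_y=\langle y,c\rangle-\frac\lambda2\|\nabla c^*y\|^2$. Its gradient is $(I-\lambda\nabla^2\langle y,c\rangle)\nabla c^*y$. Therefore

$$\langle\nabla G_{y(t,\theta)}(x_t),e\rangle=\alpha(t)+\theta\gamma(t),$$

where $\alpha,\gamma$ are continuous and $\gamma(0)=-\lambda\varepsilon\langle He,e\rangle\neq0$.

By Lemma 3.2, $\ell$ has a $C^1$ control $\psi$ with $\psi'(0)=0$. For $\delta,A>0$, set

$$\Phi(x_t)=\alpha(0)t+\delta|t|+A(\psi(t)+t^2),\qquad v(t)=\alpha(0)+\delta\operatorname{sign}t+A(\psi'(t)+2t).$$

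Define

$$y_t=y\Big(t,\frac{v(t)-\alpha(t)}{\gamma(t)}\Big),\qquad b_t=\Phi(x_t)-G_{y_t}(x_t),\qquad F_t=\langle y_t,c\rangle+b_t .$$

Choose $\varepsilon$, and then $\delta$, so that $\varepsilon\|\bar y\|+\delta\|q\|/|\gamma(0)|<L$. For each fixed $A$, we then have $\|y_t\|\le L$ on some interval about $0$.

The gradients $\nabla G_y$ with $\|y\|\le L$ are uniformly Lipschitz near $x_0$. Thus, for $s,t$ in that interval,

$$\begin{aligned}\Lambda F_t(x_s)&=G_{y_t}(x_s)+b_t+\frac\lambda2\|\nabla F_t(x_s)-R(x_s)\|^2\\&\le\Phi(x_t)+v(t)(s-t)+C\big(|s-t|^2+|\ell(s)-\ell(t)|^2\big),\end{aligned}$$

where $C$ does not depend on $A$. With $A=C$, the right side is at most $\Phi(x_s)$.

Lemma 3.1 now applies on a segment through $x_0$. Along it, $\varphi_\lambda$ has a corner at $x_0$, and $R_\lambda(x_t)-R_\lambda(x_0)=\ell(t)e+O(|t|)$. □

The remaining constructions are one-dimensional. Since $S_\lambda$ for $g$ equals $S_1$ for $\lambda g$ when $r=0$, we take $\lambda=1$.

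**Lemma 3.3.** *Let $I$ be a compact interval, $R\in C(I)$ and $\Phi\in C^1(I)$. Suppose that $\Phi'(t)=(1+\theta_t)R(t)$ with $0\le\theta_t\le1/2$. With $H_t=-\theta_t$, we have*

$$\Lambda Q_t(x)\le\Phi(t)+\Phi'(t)(x-t)+|R(x)-R(t)|^2. \tag{3.5}$$

*If in addition $\Phi$ controls $R$, then $R_1=R$ and $\varphi_1=\Phi$ on $I$, for some data with $c$ quadratic and $L\beta<1$.*

*Proof.* Since $\Delta x\,\Delta R-\frac12(\Delta x)^2\le\frac12(\Delta R)^2$, identity (3.1) gives (3.5). For the last assertion, apply Lemma 3.1 with $c(x)=(Nx,x^2/2)$ and $N$ large. Here $\beta=1$ and $y_t=(O(1/N),-\theta_t)$. □

**Example 3.1.** *With $c$ quadratic and $\lambda L\beta<1$, the map $S_\lambda$ can lie outside $W^{1,p}$, for all $p>2$, in every neighborhood of a local minimizer with quadratic growth.*

Take $W_0\in W^{1,2}(\mathbb R)$, supported in $[1,2]$ and in no $W^{1,p}$ with $p>2$. On $I=[-1,1]$, put

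$$R(x)=\varepsilon x+\varepsilon^2\sum_{n\ge1}2^{-n}W_0(2^nx),\qquad\Phi'(t)=\tfrac54\varepsilon t+2\int_0^t(\mathcal MR')^2 .$$

Then $R(x)=\varepsilon x+O(\varepsilon^2|x|)$, and $\int_{-s}^s|R'|^2\le C\varepsilon^2s$ for all $s>0$.

Split $R'$ into its parts inside and outside $[-2s,2s]$. Fact (F3) applies to the first part. By the Cauchy–Schwarz inequality, the maximal function of the second part is $O(\varepsilon)$ on $[-s,s]$. Hence $\Phi'(t)=\frac54\varepsilon t+O(\varepsilon^2|t|)$, and Lemmas 3.2 and 3.3 apply for small $\varepsilon$.

Since $S_1(0)=0$, we have on $I$

$$g(c(x))\ge\varphi_1(x)\ge\varphi_1(0)+\tfrac58\varepsilon x^2=g(c(0))+\tfrac58\varepsilon x^2 .$$

**Example 3.2.** *With $c$ quadratic and $\lambda L\beta<1$, the second iterate $S_\lambda\circ S_\lambda$ can be nondifferentiable on a set of positive measure.*

Remove from $[1-\delta/2,1+\delta/2]$ all open intervals with center in $2^{-n}\mathbb Z$ and radius $2^{-4n/3}$, for $n\ge n_0$. For large $n_0$, the remaining compact set $E$ has positive measure. Put

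$$W(x)=x-|x|^{2/3}\ \text{ on }[-\delta,\delta],\qquad W(x)=x-1-\operatorname{dist}(x,E)\ \text{ on }[1-\delta,1+\delta].$$

Join $W$ affinely to $0$ on the adjacent intervals of length $\delta$, and let it vanish elsewhere. Both $\|W\|_\infty$ and $\|W'\|_{L^2}$ tend to $0$ with $\delta$.

For small $\delta$, Lemmas 3.2 and 3.3 apply on $[-1,2]$ with $R=1+W$ and $\Phi'(t)=\frac54+2\int_0^t(\mathcal MW')^2$. Near $E$ we obtain

$$S_1(S_1(x))=-1+\operatorname{dist}(x,E)^{2/3}.$$

Each $x\in E$ lies within $2^{-n}$ of a point whose distance to $E$ is at least $2^{-4n/3}$. The corresponding difference quotient has absolute value at least $2^{n/9}$.

## 4. The P-L Map (1.3) without a Lipschitz Hessian

We now take $d=1$ and $r=h=0$. For a modulus $\omega$, the ratio $\omega(t)/t$ is nonincreasing. So either $C^{2,\omega}=C^{2,1}$, or $\omega(t)/t\to\infty$ as $t\to0$. This section treats the second case.

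**Theorem 4.1.** *Let $\lambda>0$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. Let $\eta$ be positive and nondecreasing, with $\eta(t)=o\big(\sqrt{t\omega(t)}\big)$. There are a map $c:\mathbb R\to\mathbb R^4$ of class $C^{2,\omega}$, a convex Lipschitz $g$ with $\lambda L\beta<1$, and an open interval $J$ such that*

$$\limsup_{x'\to x}\frac{|S_\lambda(x')-S_\lambda(x)|}{\eta(|x'-x|)}=\infty\quad\forall x\in J,\qquad\limsup_{e\downarrow0}\frac{\|S_\lambda(\cdot+e)-S_\lambda\|_{L^2(J)}}{\eta(e)}=\infty .$$

*Thus the order in (2.6) is optimal. For $\eta(t)=t$, the map $S_\lambda$ is differentiable at no point of $J$.*

*Proof.* Take $\lambda=1$. The residual will be a lacunary series of Weierstrass type.

*Step 1: the scales.* Start with $\rho_0=\kappa_0=1$. Given $\rho_1,\dots,\rho_{j-1}$, define

$$B_j=1+\sum_{1\le i<j}\rho_i^{-2},\qquad\mu_j=\frac{2^{-j}}{B_j},\qquad a_j=2^{-j}\rho_j\omega(\rho_j),\qquad\kappa_j=2^{-j}\sqrt{\mu_ja_j},$$

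where $\rho_j\in(0,\rho_{j-1})$ is chosen so small that

$$\frac{a_jB_j^2}{\mu_j}\le2^{-j},\qquad\kappa_j\le\frac{\kappa_{j-1}}5,\qquad\kappa_j\ge j\big(\rho_jB_j+\eta(2\pi\rho_j)\big). \tag{4.1}$$

This is possible because $\kappa_j$ is a previously fixed multiple of $\sqrt{\rho_j\omega(\rho_j)}$, while $\rho$ and $\eta(2\pi\rho)$ are both $o(\sqrt{\rho\omega(\rho)})$. Note that $a_j\le\mu_j$ and $\rho_j\to0$.

With $\nu_j(x)=\cos(x/\rho_j)$, and all indices starting at $1$, set

$$\xi=\sum_j\mu_j\nu_j,\qquad\sigma=\sum_ja_j\nu_j,\qquad\zeta=\sum_ja_j\nu_j\Big(\tfrac12\mu_j\nu_j+\sum_{i<j}\mu_i\nu_i\Big).$$

The $j$th term of $\sigma$ or $\zeta$ has first derivative $O(2^{-j}\omega(\rho_j))$ and second derivative $O(2^{-j}\omega(\rho_j)/\rho_j)$. By concavity, $\omega(\rho)\min(1,s/\rho)\le\omega(s)$. Hence $\sigma'$ and $\zeta'$ are bounded and have modulus of continuity $C\omega$.

*Step 2: a lower estimate.* Write $\Delta_j=\nu_j(x)-\nu_j(t)$ and $\Gamma=\sum_j\mu_ja_j\Delta_j^2$. Expanding the products gives

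$$\zeta(x)-\zeta(t)-\xi(t)\big(\sigma(x)-\sigma(t)\big)=\frac\Gamma2+\sum_{i<j}\mu_ia_j\Delta_i\Delta_j+\sum_{i<j}(\mu_ia_j-\mu_ja_i)\nu_j(t)\Delta_i .$$

Since $|\Delta_i|\le|x-t|/\rho_i$, Young's inequality and (4.1) bound the first double sum in absolute value by

$$\sum_ja_jB_j|\Delta_j||x-t|\le\frac\Gamma4+|x-t|^2 .$$

For the second double sum, we use

$$|\Delta_i-\nu_i'(t)(x-t)|\le\frac{|x-t|^2}{2\rho_i^2},\qquad\sum_{i<j}\frac{\mu_ia_j+\mu_ja_i}{\rho_i^2}\le\sum_j(a_j+\mu_j)B_j\le2 .$$

That sum therefore differs by at most $|x-t|^2$ from $p(t)(x-t)$, for a number $p(t)$ with $|p(t)|\le2$. Consequently,

$$D_t(x):=\zeta(x)-\zeta(t)-\xi(t)\big(\sigma(x)-\sigma(t)\big)-p(t)(x-t)\ \ge\ \frac\Gamma4-2|x-t|^2. \tag{4.2}$$

Moreover $|D_t(x)|\le C|x-t|$, because $\sigma$ and $\zeta$ are Lipschitz.

*Step 3: the data.* On $I=[-1/20,1/20]$, put

$$R=1+\varepsilon\sum_j\kappa_j\nu_j,\qquad\Phi(x)=\tfrac54x+x^2 .$$

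For small $\varepsilon$, we have $1/2\le R\le3/2$ and $\theta_t:=\Phi'(t)/R(t)-1\in[0,1/2]$. The Cauchy–Schwarz inequality gives $|R(x)-R(t)|^2\le\varepsilon^2\Gamma$.

Take $Q_t$ from Lemma 3.3, and set

$$F_t(x):=Q_t(x)+\varepsilon\int_t^xD_t(s)\,ds .$$

The added term and its derivative vanish at $x=t$. By (3.5) and (4.2),

$$\begin{aligned}\Lambda F_t(x)&=\Lambda Q_t(x)+\varepsilon\int_t^xD_t(s)\,ds-\varepsilon R(x)D_t(x)\\&\le\Phi(t)+\Phi'(t)(x-t)+\Big(\varepsilon^2-\frac\varepsilon8\Big)\Gamma+C\varepsilon|x-t|^2 .\end{aligned}$$

For small $\varepsilon$, this is at most $\Phi(x)$.

Now let

$$c(x)=\Big(Nx,\ \frac{x^2}2,\ \sqrt\varepsilon\int_0^x\zeta,\ \sqrt\varepsilon\int_0^x\sigma\Big).$$

By Step 1, $c\in C^{2,\omega}$ and $\beta=1+O(\varepsilon)$. Also $F_t=\langle y_t,c\rangle+b_t$, with $(b_t)$ bounded and

$$y_t=\big(O(1/N),\ -\theta_t-\varepsilon p(t),\ \sqrt\varepsilon,\ -\sqrt\varepsilon\,\xi(t)\big).$$

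For small $\varepsilon$ and large $N$, Lemma 3.1 gives $g$ with $L\beta<1$ and $S_1(x)=x-R(x)$ on $I$.

*Step 4: the oscillation.* Let $J=(-1/40,1/40)$ and $x\in J$. Suppose that $0<x'-x\le2\pi\rho_j$ and $|\nu_j(x')-\nu_j(x)|\ge1$. By (4.1), for large $j$,

$$|S_1(x')-S_1(x)|\ge\varepsilon\Big(\kappa_j-2\pi\rho_jB_j-2\sum_{i>j}\kappa_i\Big)-2\pi\rho_j\ge\frac{\varepsilon\kappa_j}4\ge\frac{\varepsilon j}4\,\eta(2\pi\rho_j).$$

Such a point $x'$ exists for every $x$ and $j$, which proves the first assertion. The choice $x'=x+\pi\rho_j$ is admissible whenever $|\nu_j(x)|\ge1/2$, that is, on two thirds of each period of $\nu_j$. This proves the second. □

**Remark 4.1.** Take $\omega(t)=1/\log(1/t)$ and $\eta(t)=\ell(t)$ for small $t>0$. Then $c\in C^2$ has a Lipschitz Jacobian and $\lambda L\beta<1$, yet at no point of $J$ is $S_\lambda$ Hölder of an order above $1/2$. Under the smoothness and step size assumptions of [1], the classical exponent $1/2$ can thus be the best possible at every point of an interval.

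Two questions remain open. Theorem 3.1 does not describe $S_\lambda$ around a fixed point, where Example 3.1 shows only that the Sobolev exponent does not improve. For $d\ge2$, we also do not know whether the controlled maps are exactly the continuous $W^{1,2}_{loc}$ maps that locally satisfy $\nabla T^*\nabla T\preceq D^2\psi$, in the sense of measures, for some convex $\psi$.
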